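# THE EXACT MEMORY OF STATIONARY PROXIMAL SPLITTING FOR FINITE-DIMENSIONAL MULTI-BLOCK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized Douglas-Rachford algorithm solves a two-block linearly constrained convex problem while carrying one vector of the constraint space between iterations. We determine how many real numbers must be carried for any number of blocks. We work in finite dimensions, with injective constraint matrices and no block fixed by the constraint. The methods considered are deterministic and stationary, use generalized proximal mappings, satisfy mild regularity conditions, and converge whenever a Kuhn-Tucker pair exists. With unrestricted proximal metrics, the minimum is given by triple intersections of the ranges of the matrices and is NP-hard to compute. In that case, a linear method with one evaluation per function attains the minimum for up to three blocks. For five blocks, we give a constraint for which no such method does.

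***Index Terms*—** ADMM, Douglas-Rachford, generalized proximity, minimal lifting

## 1. INTRODUCTION

Côté, Psaromiligkos, and Gross [1] used the generalized proximal mapping

$$\operatorname{prox}^L_f x=\operatorname*{arg\,min}_y\ f(y)+\tfrac12\|Ly-x\|^2$$

to recast the alternating direction method of multipliers (ADMM) as a Douglas-Rachford algorithm (DR). A main benefit is economy of memory. For a constraint $A_1y_1+A_2y_2=c$ in a space $\mathcal H$, the whole state of their algorithm is one vector of $\mathcal H$.

It is natural to ask whether this is optimal, and how much of the economy survives with $n$ blocks, where the direct extension of ADMM can diverge [2]. We answer both questions in the setting of Section 2. Let $E_i$ be the range of $A_i$. If any injective $L$ may be used, then the least dimension of the state of a convergent method is

$$\dim\mathcal H+\min_{\text{orders}}\ \sum_{i=1}^n\dim\Big(\big(\textstyle\sum_{j<i}E_j\big)\cap E_i\cap\big(\sum_{j>i}E_j\big)\Big).\tag{1}$$

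We also show that methods built like DR, from linear operations and one evaluation per function, cannot always reach this value.

### 1.1. Related work and contributions

Ryu [3] began the study of the state dimension, or lifting, and proved that a sum of three monotone operators requires two vectors. Malitsky and Tam [4] proved that $n$ operators require exactly $n-1$ vectors among methods with scalar coefficients and one evaluation per resolvent. Morin, Banert, and Giselsson [5] added forward steps. Aragón-Artacho, Boţ, and Torregrosa-Belén [6] treated linear compositions, with the dual part of the state prescribed and the linear operators used only through products. Recent primal-dual and multi-block constructions appear in [7] and [8].

The bounds in [3]–[6] do not depend on how the matrices are positioned relative to one another. When every $A_i$ is the identity, (1) returns the familiar count of $n-1$ vectors. In that case the order and the metrics are irrelevant, and a linear method with one evaluation per function is optimal. All three features fail for general matrices.

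Our contributions are the following:

- We find the least memory for every constraint in Problem 1 and every prescribed collection of metrics. Methods may be nonlinear and adaptive and may repeat evaluations. See Theorem 3.
- We show that computing (1) is NP-hard. See Proposition 5.
- We attain the least memory with a bounded number of evaluations per iteration. See Theorem 9.
- For at most three blocks, we attain (1) with a linear method that evaluates each function once. See Theorem 10.
- For five blocks, we prove that this can be impossible. See Theorem 11.

The negative results use convex functions only. This matters because convex problems admit more convergent splittings than monotone inclusions do [9]. Our constructions borrow Spingarn's partial inverse [10], the state reduction and sequential DR of Bredies et al. [11], and the use of separating half-spaces to absorb relative errors, due to Solodov and Svaiter [12].

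### 1.2. Some notation

All spaces are Euclidean. We write $\Gamma_0(\mathcal F)$ for the proper convex lower semicontinuous functions on $\mathcal F$, and $P_W$ for the orthogonal projector onto a subspace $W$. A *metric* is a symmetric positive definite operator. A block $y_i$ of a vector in a product space is also regarded as a vector of that space, with the other blocks zero. The prefix $\Delta$ denotes the difference between an unprimed and a primed quantity.

## 2. PROBLEMS AND METHODS

**Problem 1.** *Let $A_i\colon\mathcal F_i\to\mathcal H$, $i=1,\dots,n$, be injective linear operators whose ranges $E_i$ span $\mathcal H$. Set $\mathcal F=\prod_i\mathcal F_i$, $Ay=\sum_iA_iy_i$, and $V=\ker A$. Suppose that no block is fixed by the constraint, that is, for each $i$ some $v\in V$ has $v_i\ne0$. Given $f_i\in\Gamma_0(\mathcal F_i)$, the task is to solve*

$$\min_{y\in\mathcal F}\ f(y)=\sum_{i=1}^nf_i(y_i)\quad\text{s.t.}\quad Ay=c.$$

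After a translation, we take $c=0$. We write $N=\dim\mathcal F$, $P=P_V$, and $Q=P_{V^\perp}$. A choice of the functions is an *instance*. A *Kuhn-Tucker pair* is a pair $(y,u)\in V\times V^\perp$ with $u\in\partial f(y)$. Its first member solves the problem.

*Remark.* If $A_i$ is not injective but $f_i+\|A_i\cdot\|^2$ is strongly convex, infimal postcomposition replaces $f_i$ by a function in $\Gamma_0(E_i)$ and $A_i$ by an inclusion [1, Th. 7].

For injective $L$, the point $\operatorname{prox}^L_{f_i}x$ is the unique $p$ satisfying

$$q-Mp\in\partial f_i(p),\tag{2}$$

where $M=L^*L$ and $q=L^*x$. We refer to $(i,M,q)$ as a *call* and to $p$ as its *answer*. For each $i$, fix a nonempty set $\mathcal M_i$ of permitted metrics. Ordinary proximal mappings correspond to positive multiples of $\mathrm{Id}$, and ADMM subproblems to positive multiples of $A_i^*A_i$.

**Definition 2.** *A method of memory $d$ turns a state $s\in\mathbb R^d$ into a new state $Ts$ and an output in $\mathcal F$ by making finitely many calls. It follows a fixed deterministic rule, which may depend on $A$ but not on the instance. The rule reads the record, consisting of $s$ and the answers received so far in the iteration, and either makes another call or stops and returns its results. We require that*

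(i) *the records leading to another call split into countably many sets, on each of which the blocks called, including the next, are fixed and the next $(M,q)$ is a Lipschitz function of the record;*

(ii) *$T$ is continuous for every instance.*

*The method is convergent if, for every instance with a Kuhn-Tucker pair and every initial state, the states converge and the outputs converge to a solution. It is linear one-pass if it calls each function once, in a fixed order and with a fixed metric, and the vectors $q$, the new state, and the output are linear in the record.*

As in [3] and [4], memory counts what passes between iterations. It does not count scratch space within an iteration. Condition (i) prevents several real numbers from being packed into the digits of one.

### 2.1. The memory of a constraint

Given an order of the blocks, number them accordingly and set

$$U_i^-=A_i^{-1}\Big(\sum_{j<i}E_j\Big),\qquad U_i^+=A_i^{-1}\Big(\sum_{j>i}E_j\Big).$$

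Since $V^\perp=\operatorname{ran}A^*$, we have

$$\begin{aligned}U_i^+&=\{y_i: y\in V,\ y_j=0\text{ for }j<i\},\\ (U_i^-)^\perp&=\{u_i: u\in V^\perp,\ u_j=0\text{ for }j<i\}.\end{aligned}\tag{3}$$

In particular, $\sum_i\dim U_i^+=\dim V=N-\dim\mathcal H$. Define

$$\rho_i=\min_{M\in\mathcal M_i}\operatorname{rank}\big(P_{U_i^-}MP_{U_i^+}\big),\qquad \mu=\dim\mathcal H+\min_{\text{orders}}\sum_i\rho_i.$$

**Theorem 3.** *The least memory of a convergent method for Problem 1 is $\mu$. If all metrics are permitted, then $\mu$ equals* (1).

Sections 3 and 4 prove the first assertion. For the second, positive definiteness gives $\rho_i\ge\dim(U_i^-\cap U_i^+)$. Equality holds for a metric that makes this intersection and chosen complements of it in $U_i^-$ and $U_i^+$ mutually orthogonal. Finally, $A_i$ maps $U_i^-\cap U_i^+$ bijectively onto the triple intersection in (1).

**Example 4.** For $n=2$, we get $\mu=\dim\mathcal H$, so the algorithm of [1] has the least possible memory.

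Next, let $E_1,E_2,E_3$ be planes in $\mathbb R^3$ with no common line. With all metrics permitted, $\mu=3$. With ADMM subproblems only, $\mu=4$ unless two of the three lines $E_i\cap E_j$ are orthogonal. The freedom to choose $L$ can therefore save memory.

**Proposition 5.** *For integer matrices, deciding whether* (1) *equals $\dim\mathcal H$ is NP-complete.*

*Proof.* An order is a certificate. For hardness, we use the following NP-complete problem [13]: given triples $(a,b,c)$ of distinct elements, decide whether some order never places $b$ between $a$ and $c$.

Create three blocks for each element occurring in a triple. For each triple, consider every choice of one block of $b$, two blocks of $a$, and two blocks of $c$. For each choice, add a copy of $\mathbb R^3$ to $\mathcal H$ and give the five blocks the respective new columns

$$e_1;\qquad e_2,\ e_1+e_2;\qquad e_3,\ e_1+e_3.$$

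The first column is spanned by a set of the others only if that set contains one of the two pairs. Any other column is spanned only by sets containing its partner. So this copy contributes to the sum in (1) exactly when the first block has one pair wholly before it and the other wholly after it.

A valid order of the elements gives a zero sum if we keep each element's blocks adjacent. Conversely, if the sum is zero, ordering the elements by their median blocks is valid. □

## 3. THE LOWER BOUND

We first show that a method at rest must query every function exactly at the solution.

**Lemma 6.** *Consider a convergent method and a differentiable, strongly convex instance with solution $y$. Then $T$ has a fixed point. In the iteration from any fixed point, each $f_i$ receives a call whose answer is $y_i$.*

*Proof.* A limit of the states is fixed by continuity. From a fixed point the outputs are constant, so they equal $y$.

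Suppose that no answer from $f_i$ is $y_i$. Choose $v\in V$ with $v_i\ne0$ and a smooth, compactly supported $\varphi$ that vanishes near these answers and has $\nabla\varphi(y_i)=v_i$. For small $\epsilon>0$, replacing $f_i$ by $f_i+\epsilon\varphi$ preserves strong convexity and all the answers. The state is still fixed and the output is still $y$. But the objective now has a nonzero derivative at $y$ along $v$, a contradiction. □

The other calls could still reveal information about the solution. To control them, we construct instances that look locally identical away from their solutions. Use orthonormal coordinates on $\mathcal F$. For $x\in[0,1)^N$, let $x^j$ be its truncation to $j$ binary digits.

**Lemma 7.** *There are numbers $r_j\downarrow0$ and differentiable, $\frac12$-strongly convex instances $f^x$, $x\in[0,1)^N$, such that*

(a) *$(Px,Qx)$ is the Kuhn-Tucker pair of $f^x$;*

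(b) *if $x^J=x'^J$, then $\nabla f_i^x(p)=\nabla f_i^{x'}(p)$ whenever $\|p-(Px')_i\|>4r_J$.*

*Proof.* Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $r_j=R2^{-j/2}$ with $R>\sqrt N$, and set $y^j=Px^j$ and $b^j=(Q-P)(x^j-x^{j-1})$. Define

$$f_i^x(p)=\tfrac12\|p\|^2+\sum_{j\ge1}\chi\Big(\frac{p-y_i^j}{r_j}\Big)\langle b_i^j,p-y_i^j\rangle.$$

Since $\|b^j\|\le\sqrt N2^{-j}$, the Hessian of the $j$th term is $O(2^{-j/2}/R)$. The series converges in $C^2$, and a large $R$ gives the strong convexity.

We have $\|Px-y^j\|<r_j$, so each cutoff equals $1$ near $(Px)_i$. Thus $\nabla f^x(Px)=Px+(Q-P)x=Qx$, proving (a).

In (b), the first $J$ terms agree and $\|Px-Px'\|<r_J$. All later terms of both series are supported within $4r_J$ of $(Px')_i$. □

*Proof of the lower bound in Theorem 3.* For each $x$, write $(y,u)=(Px,Qx)$ and choose a fixed point $s$ for $f^x$. Let $(i_t,M_t,q_t)$ and $p_t$ be the calls and answers from $s$. Say that call $t$ is a *hit* if $p_t=y_{i_t}$. By Lemma 6, the first hits put all the blocks in an order, which we use to define $U_i^\pm$ and $\rho_i$.

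At the first hit $t$ of block $i$, the kernel of $P_{U_i^-}M_t$ on $U_i^+$ has dimension at most $w_i=\dim U_i^+-\rho_i$. Hence there are a projection $\Pi_i$ onto $w_i$ coordinates and an integer $K$ with

$$\|z\|\le K\big(\|P_{U_i^-}M_tz\|+\|\Pi_iz\|\big),\qquad z\in U_i^+.\tag{4}$$

Enlarge $K$ so that it serves all blocks and bounds every $\|M_t\|$ and $\|p_t\|$. Choose $J$ so that $\|p_t-y_{i_t}\|>4r_J$ for every call that is not a hit.

The *type* of $x$ consists of the list $(i_t)$, the set of hits, the sets in Definition 2(i) containing the records, and $(\Pi_i)$, $K$, $J$, and $x^J$. There are countably many types. Take $x$ and $x'$ of the same type, and put

$$\delta=\|\Delta s\|+\sum_i\|\Pi_i\Delta y_i\|.$$

We show by induction on $t$ that $\Delta p_t=O(\delta)$, and also that $\Delta u_{i_t}=O(\delta)$ if $t$ is a hit. The constants depend only on the type.

Write $i=i_t$. The induction hypothesis and Definition 2(i) make $\Delta M_t$ and $\Delta q_t$ of order $\delta$. By (2),

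$$\nabla f_i^x(p_t)-\nabla f_i^{x'}(p_t')+M_t\Delta p_t=O(\delta).\tag{5}$$

If $t$ is not a hit, Lemma 7(b) lets us replace $f_i^{x'}$ by $f_i^x$, and strong convexity gives $\Delta p_t=O(\delta)$. A repeated hit needs no argument.

At a first hit, (5) reads $\Delta u_i+M_t\Delta y_i=O(\delta)$. The earlier blocks of $\Delta y\in V$ and $\Delta u\in V^\perp$ are $O(\delta)$. By (3), therefore, $\Delta y_i=z+O(\delta)$ for some $z\in U_i^+$, and $P_{U_i^-}\Delta u_i=O(\delta)$. Both terms on the right of (4) are then $O(\delta)$. It follows that $\Delta y_i$ and $\Delta u_i$ are $O(\delta)$, completing the induction.

We conclude that $\|\Delta x\|=O(\delta)$. The points of one type thus form a Lipschitz image of a subset of $\mathbb R^{d+\sum w_i}$. Countably many null sets cannot cover the cube, so some type has $d+\sum w_i\ge N$. This says that $d\ge\dim\mathcal H+\sum\rho_i\ge\mu$. □

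## 4. ATTAINING THE BOUND

Choose an order and metrics that realize $\mu$, and adopt these metrics as the inner products on the spaces $\mathcal F_i$. Evaluating $\operatorname{prox}_f$ then takes one permitted call per function.

For $x\in\mathcal F$, put $y=\operatorname{prox}_fx$ and $u=x-y$, and define

$$\Gamma x=Qy+Pu,\qquad \Phi x=y-Px.$$

The map $\Gamma$ is the residual of Spingarn's method [10]. It vanishes exactly when $(y,u)$ is a Kuhn-Tucker pair, and every such pair arises in this way. We have $\Gamma=(Q-P)\Phi$, where $Q-P$ is an isometry. Moreover,

$$\langle\Delta\Gamma x,\Delta x\rangle-\|\Delta\Gamma x\|^2=\langle\Delta y,\Delta u\rangle\ge0.\tag{6}$$

We now identify directions of $x$ that need not be stored. Let $W_i=U_i^+\cap(U_i^-)^\perp$ and $W=\prod_iW_i$. Then $w=\dim W$ equals $N-\mu$, and $w\ge1$ because $W_1\ne\{0\}$.

By (3), each vector of $W_i$ extends to a vector of $V$, and also to one of $V^\perp$, vanishing on earlier blocks. We obtain linear maps $X\colon W\to V$ and $Y\colon W\to V^\perp$ such that $X-\mathrm{Id}$ and $Y-\mathrm{Id}$ are strictly block lower triangular. Set

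$$Z=\operatorname{ran}(X-Y).$$

Since $P(X-Y)=X$ is injective, $\dim Z^\perp=\mu$. Our state space will be $Z^\perp$.

**Lemma 8.** *There is a constant $\kappa>1$, independent of the instance, such that*

$$\|\Delta x\|\le\kappa\big(\|P_W\Delta\Phi x\|+\|P_{Z^\perp}\Delta x\|\big),\qquad x,x'\in\mathcal F.\tag{7}$$

*For each $s\in Z^\perp$, one call per function yields the unique $\hat x(s)\in s+Z$ with $P_W\Phi\hat x(s)=0$, together with $\operatorname{prox}_f\hat x(s)$.*

*Proof.* Write $x=s+(X-Y)\omega$. Then $x_i$ depends only on $s$ and $\omega_1,\dots,\omega_{i-1}$, and

$$(\Phi x)_i=\big[\operatorname{prox}_{f_i}x_i-(Ps)_i-(X\omega-\omega)_i\big]-\omega_i.$$

The bracket is a function of $s,\omega_1,\dots,\omega_{i-1}$ whose Lipschitz constant is bounded independently of the instance. Project onto $W_i$ and solve successively for $\omega_1,\dots,\omega_n$. Both assertions follow. □

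To update $s$, we want a value of $\Gamma$ that lies exactly in $Z^\perp$. Instead of searching for one, we compute several values whose components in $Z$ surround zero and then average them.

Let $e_0,\dots,e_w$ be unit vectors forming a regular simplex in $Z$. Fix $\eta\in(0,1)$ so that moving each vertex by at most $\eta$ leaves a nondegenerate simplex containing zero. Set $\epsilon=1/(32\kappa^2)$, and choose an integer $\ell$ with $2(1-\kappa^{-2})^{\ell/2}\le\eta\epsilon$.

**Theorem 9.** *Consider the following iteration on $s\in Z^\perp$:*

1) *Output $\operatorname{prox}_f\hat x(s)$ and set $r=\|\Gamma\hat x(s)\|$. If $r=0$, return $Ts=s$.*
2) *For $j=0,\dots,w$, obtain $x_j$ from $\hat x(s)$ by $\ell$ applications of the map $x\mapsto x-P_Z\Gamma x+\epsilon re_j$.*
3) *Find the convex weights with $\sum_j\lambda_jP_Z\Gamma x_j=0$, and return $Ts=s-\sum_j\lambda_j\Gamma x_j$.*

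*This is a convergent method of memory $\mu$ that calls each function at most $1+(w+1)\ell$ times per iteration. For every zero $x^*$ of $\Gamma$, the successive residuals satisfy*

$$\sum_{k\ge0}r_k^2\le22\kappa^2\|s_0-P_{Z^\perp}x^*\|^2.$$

*Proof.* On $s+Z$, inequality (7) gives $\|\Delta x\|\le\kappa\|\Delta\Gamma x\|$. Combined with (6), this yields

$$\|\Delta x-P_Z\Delta\Gamma x\|^2\le(1-\kappa^{-2})\|\Delta x\|^2,\qquad\|\Delta\Gamma x\|\le\kappa\|P_Z\Delta\Gamma x\|.\tag{8}$$

The map in step 2 is therefore a contraction of $s+Z$, and its first displacement is at most $2r$. Hence

$$\|P_Z\Gamma x_j-\epsilon re_j\|\le\eta\epsilon r.$$

So the weights exist, are unique, and depend continuously on $s$ where $r>0$. As $s$ approaches a point with $r=0$, every $\Gamma x_j$ tends to zero. Thus $T$ is continuous. The calls are Lipschitz in the record, so Definition 2 is met.

Put $g=s-Ts\in Z^\perp$. From $\|P_Z\Gamma x_j\|\le2\epsilon r$ and (8), we get

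$$\|\Gamma x_j-\Gamma x_0\|\le4\kappa\epsilon r,\qquad\|x_j-x_0\|\le4\kappa^2\epsilon r.$$

By (7), $\|\hat x(s)-x_0\|\le\kappa\|\Gamma x_0\|$. Since $\Gamma$ is nonexpansive, $r\le2\kappa\|\Gamma x_0\|$. It follows that $\|g\|\ge r/(4\kappa)$.

With $s^*=P_{Z^\perp}x^*$, convexity and (6) now give

$$\begin{aligned}\|g\|^2&\le\sum_j\lambda_j\langle\Gamma x_j,x_j-x^*\rangle\\&=\langle g,s-s^*\rangle+\sum_j\lambda_j\langle P_Z\Gamma x_j,x_j-x_0\rangle\\&\le\langle g,s-s^*\rangle+8\kappa^2\epsilon^2r^2\ \le\ \langle g,s-s^*\rangle+\tfrac18\|g\|^2.\end{aligned}$$

Consequently,

$$\|Ts-s^*\|^2\le\|s-s^*\|^2-\frac{3r^2}{64\kappa^2}.\tag{9}$$

Summing proves the residual bound. The states have a cluster point $\bar s$, and $\Gamma\hat x(\bar s)=0$ by continuity. Taking $x^*=\hat x(\bar s)$ in (9) shows that they converge to $\bar s$. The outputs converge to the solution $\operatorname{prox}_f\hat x(\bar s)$. □

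This completes the proof of Theorem 3. The method establishes sharpness, but its iterations can be expensive. We next ask when a method as simple as DR will do.

## 5. RELATION TO DR

All metrics are permitted in this section.

**Theorem 10.** *For $n\le3$, there is a convergent linear one-pass method of memory $\mu$. For $n=3$, this memory is $\dim\mathcal H+\dim(E_1\cap E_2\cap E_3)$.*

*Proof.* If $n=2$, put $E_3=\{0\}$. We use the classification of triples of subspaces [14, Ch. 6]. It says that $\mathcal H$ is a direct sum, compatible with each $E_i$, of lines and of planes in which the $E_i$ cut three distinct lines.

In suitable bases of the $\mathcal F_i$, which we declare orthonormal, the constraint thus splits into independent pieces. A line requires $p\in\{1,2,3\}$ coordinates from distinct blocks to sum to zero. A plane requires $p=3$ such coordinates to be equal.

Within a piece, list the coordinates $(y_k,u_k)$ of the answers and their subgradients in block order. Put $(a_k,b_k)=(u_k,y_k)$ for a line and $(a_k,b_k)=(y_k,u_k)$ for a plane. The Kuhn-Tucker conditions say that the $a_k$ agree and the $b_k$ sum to zero. Impose $a_1+b_1=s_1$ and the following relations, which for $p=3$ are those of sequential DR [11]:

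| $p$ | state | further relations | residual $e$ |
|---|---|---|---|
| 1 | $s_1$ | none | $-b_1$ |
| 2 | $s_1$ | $a_2+b_2=2a_1-s_1$ | $a_2-a_1$ |
| 3 | $s_1,s_2$ | $2a_2+b_2=2a_1-s_1+s_2$, and $a_3+b_3=2a_2-s_2$ | $(a_2-a_1,\ a_3-a_2)$ |

Taken over all pieces, the relations for a block form one call (2), with a diagonal metric and with $q$ determined by the state and earlier answers. The state has the asserted dimension.

The residual $e(s)$ vanishes exactly at Kuhn-Tucker pairs. Each such pair arises by taking $s_1=a_1+b_1$ and, if $p=3$, $s_2=s_1+b_2$.

In every row, expansion gives $\sum_ka_kb_k=-\langle s,e\rangle-\|e\|^2$. The relations are linear, so the same identity holds for differences. Summing over pieces and using the monotonicity of $\partial f$ shows that $-e$ is firmly nonexpansive. Thus $s\mapsto s+\lambda e(s)$ converges to a zero of $e$ for every $\lambda\in(0,2)$ [15, Th. 5.15]. The answers, which we output, converge to a solution. □

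### 5.1. An obstruction with five blocks

Choose distinct points $z_1,\dots,z_5\in\mathbb C$, no four on a line or circle, so that all their cross-ratios are nonreal. For each four-element set $I\subset\{1,\dots,5\}$, form a *cell* with complex unknowns $(\xi_i)_{i\in I}$ and equations

$$\sum_{i\in I}\xi_i=0,\qquad\sum_{i\in I}z_i\xi_i=0.$$

Assign $\xi_i$ to block $i$. Take four independent copies of these five cells, and regard $\mathbb C$ as $\mathbb R^2$. This is a constraint as in Problem 1, with $\dim\mathcal H=\dim V=80$.

In any order, each block of a cell has at most one other block of that cell on one of its two sides. The triple intersections therefore vanish, and $\mu=80$.

**Theorem 11.** *For this constraint, a convergent method of memory $80$ exists, but every convergent linear one-pass method has memory greater than $80$.*

In view of Theorem 3, we must exclude a convergent linear one-pass method of memory exactly $80$. Suppose for the rest of the section that one exists. Number the blocks in its order, and let $M_i$ be its metrics.

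**Lemma 12.** *After a linear change of state, the method takes the form*

$$u+Gy=s\in V^\perp,\qquad u\in\partial f(y),\qquad Ts=s-S^{-1}Qy.\tag{10}$$

*Here $S$ is invertible on $V^\perp$, $G$ is block lower triangular with diagonal blocks $M_i$, and $GV=G^*V=V^\perp$.*

*Proof.* By (2), the answers and their subgradients satisfy $u=Rs-Gy$ with such a triangular $G$. Also, $Ts-s=h(s,y)$ for a linear map $h$.

Apply Lemma 6 to the instance $f_i=\frac12\|\cdot-y_i\|^2+\langle u_i,\cdot\rangle$. It shows that $h(s,y)=0$ implies $(y,u)\in V\times V^\perp$. It also shows that each pair in $V\times V^\perp$ arises from some $s$ with $h(s,y)=0$.

Taking $y=0$ gives $V^\perp\subset\operatorname{ran}R$. By dimension, $R$ identifies the state space with $V^\perp$. Taking $u=0$ gives $GV\subset V^\perp$, and hence $G^*V\subset V^\perp$. Both inclusions are equalities because $G$ is invertible. Finally, $\ker h=V^\perp\times V$, which gives the update. □

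Define a bilinear form on $\mathcal F$ by

$$\beta(y'+u',y+u)=\langle u'-G^*y',S(u+Gy)\rangle,\qquad y,y'\in V,\quad u,u'\in V^\perp.$$

It is nondegenerate on $V$ and on $V^\perp$. We will see that it governs the slow modes of the method, and that their stability forces a symmetry.

Call a family $(y^k)$ in $V$ *rigid* if the vectors $Qy_i^k$, $i\le4$, are linearly independent. Define rigidity in $V^\perp$ in the same way, using $P$.

Within a cell, $V^\perp$ consists of the conjugates of the values of affine polynomials at the $z_i$. So both $V$ and $V^\perp$ contain vectors with any prescribed three-element support in the cell, and no nonzero vectors with smaller support. Adding such vectors with supports $\{1,2,3\}$ and $\{3,4,5\}$ gives a rigid singleton.

Using separate copies, we obtain rigid pairs and triples. These are then dense, since rigidity is the nonvanishing of a polynomial. Using all four copies, we obtain rigid pairs $(y^1,y^2)$ in $V$ and $(u^1,u^2)$ in $V^\perp$ with

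$$\langle y_i^k,u_i^l\rangle=0\quad\text{for all }i,k,l.\tag{11}$$

**Lemma 13.** *Let $(y^1,y^2)$ in $V$ and $(u^1,u^2)$ in $V^\perp$ satisfy* (11)*, with at least one pair rigid. Let $B$ be the matrix of $\beta$ on $(y^1,y^2,u^1,u^2)$, and let $\Omega=\begin{pmatrix}0&-I_2\\I_2&0\end{pmatrix}$. Then $\Omega^{-1}B$ has its spectrum on the imaginary axis.*

*Proof.* Suppose first that both pairs are rigid. Define a symmetric block diagonal operator $J_0$ whose $i$th block is $1$ on the span of the $y_i^k$, $0$ on the span of the $u_i^k$, and $\frac12$ on their orthogonal complement.

The first blocks of our four vectors are independent. So there is a skew operator $K$, acting only on block $1$, with $\langle u^l,Ky^k\rangle=\delta_{kl}$. Set $J_\epsilon=e^{\epsilon K}J_0e^{-\epsilon K}$.

Each block of $J_\epsilon$ is the proximal mapping of a convex quadratic restricted to a subspace. This instance has the Kuhn-Tucker pair $(0,0)$. Its map $T$ is linear and, by convergence, has no eigenvalue of modulus greater than one. Put

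$$\Gamma_\epsilon=QJ_\epsilon+P(\mathrm{Id}-J_\epsilon),\qquad C_\epsilon=(\mathrm{Id}-PG)SQ(\mathrm{Id}-J_\epsilon+GJ_\epsilon).$$

We claim that $1+\lambda$ is an eigenvalue of $T$ whenever $\Gamma_\epsilon+\lambda C_\epsilon$ is singular. Take a null vector $x\ne0$ in the complexification, and set $y=J_\epsilon x$, $u=x-y$, and $s=Q(u+Gy)$. The two components of the equation give

$$Qy=-\lambda Ss,\qquad Pu=-PGQy=-PGy.$$

Thus $u+Gy=s$, and (10) gives $Ts=(1+\lambda)s$. Here $s\ne0$, since $s$ determines $y$ and $u$ linearly.

Now let $\epsilon=0$. A null vector $x$ of $\Gamma_\epsilon$ satisfies $\langle J_0x,x-J_0x\rangle=0$, so it has no component in the $\frac12$-eigenspace. Each block of $J_0x\in V$ is then a combination of the $y_i^k$. Subtracting a combination of $y^1,y^2$ to cancel block $5$ and using rigidity, we get $J_0x\in\operatorname{span}(y^1,y^2)$. The same argument applies to $x-J_0x$.

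The kernel is therefore $\mathcal N=\operatorname{span}(y^1,y^2,u^1,u^2)$. The operator is monotone by (6), so $\mathcal N$ is also the kernel of its adjoint, and it maps $\mathcal N^\perp$ bijectively onto itself.

As bilinear forms on $\mathcal N$, the derivative $(Q-P)(KJ_0-J_0K)$ of $\Gamma_\epsilon$ at zero has matrix $\Omega$, and $C_0$ has matrix $B$. Dividing the four rows that correspond to $\mathcal N$ by $\epsilon$, we find that

$$\epsilon^{-4}\det(\Gamma_\epsilon+\epsilon\nu C_\epsilon)\longrightarrow \theta\det(\Omega+\nu B),\qquad\theta\ne0,$$

locally uniformly in $\nu\in\mathbb C$ as $\epsilon\to0$. If the limit had a root $\nu_0$ with nonzero real part, Hurwitz's theorem would give eigenvalues $1+\epsilon\nu_0+o(\epsilon)$ of $T$. For one sign of $\epsilon$, their modulus exceeds one. This proves the lemma when both pairs are rigid.

Suppose now that only $(y^1,y^2)$ is rigid. The other case is symmetric. Condition (11) confines each $u^l$ to a subspace of codimension $8$ in $V^\perp$, whose projector $\Pi$ is rational in $(y^1,y^2)$. The Gram determinant testing the rigidity of $(\Pi v^1,\Pi v^2)$ is a rational function on $V^2\times(V^\perp)^2$. It is nonzero at the example preceding (11), and hence on a dense set. So our quadruple is a limit of quadruples already treated, and the conclusion passes to the limit. □

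For $\sigma\in\mathbb R^5$, let $D_\sigma$ multiply block $i$ by $\sigma_i$.

**Lemma 14.** *The form $\beta$ is symmetric on $V$ and on $V^\perp$. Moreover, for some $\sigma$ with $\sigma_5=0$,*

$$\beta(u,y)-\beta(y,u)=\langle u,D_\sigma y\rangle,\qquad y\in V,\quad u\in V^\perp.\tag{12}$$

*Proof.* Write the left side of (12) as $\langle u,Hy\rangle$, with $H\colon V\to V^\perp$. Lemma 13 gives

$$0=\operatorname{tr}\Omega^{-1}B=\langle u^1,Hy^1\rangle+\langle u^2,Hy^2\rangle.$$

Taking $u^2=0$ shows that, for a rigid pair, $Hy^1$ lies in the span of the eight vectors $Qy_i^k$.

Apply this to the pairs $(y^1,y^2)$ and $(y^1,y^3)$ of a rigid triple. We obtain $Hy^1=\sum_{i\le4}\sigma_iQy_i^1$. Similar expansions hold for $y^2$ and $y^1+y^2$, and independence forces the same coefficients in all three. With $y^1$ and $y^3$ fixed, $y^2$ ranges over a dense set. This proves (12).

Next, fix a rigid pair $(y^1,y^2)$. Restrict $u^1,u^2$ by (11) and by $\beta(u^l,y^k)=0$. This leaves a subspace $U$ of codimension at most $10$ in $V^\perp$. By (12), $B=\operatorname{diag}(a,e)$ with $2\times2$ blocks, and

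$$\det(\Omega+\nu B)=\det(I_2+\nu^2ae).$$

Lemma 13 therefore says that $ae$ has its spectrum in $[0,\infty)$.

We can choose $e$ invertible. Indeed, if the symmetric part of $\beta$ on $U$ has rank at least three, it is definite on some plane. Otherwise $\beta$ is skew on a subspace of dimension at least $68$, and it cannot vanish there because it is nondegenerate on $V^\perp$.

After rotating each pair, write

$$a=\begin{pmatrix}a_1&\alpha\\-\alpha&a_2\end{pmatrix},\qquad e=\begin{pmatrix}e_1&\tau\\-\tau&e_2\end{pmatrix}.$$

We have $\det a\det e\ge0$. Scaling $u^k$ by any real $t_k$ and comparing the trace with the determinant gives

$$a_1e_1t_1^2+a_2e_2t_2^2-2\alpha\tau t_1t_2\ge2|t_1t_2|\sqrt{\det a\det e}.$$

We may also exchange $u^1$ and $u^2$. It follows that $a_ke_l\ge0$ for all $k,l$, and that

$$\sqrt{a_1a_2e_1e_2}\ge|\alpha\tau|+\sqrt{(a_1a_2+\alpha^2)(e_1e_2+\tau^2)}.\tag{13}$$

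Suppose that $\alpha\ne0$. If $e_1=e_2=0$, then $\tau\ne0$ and (13) fails. Otherwise $a_1a_2\ge0$, so $a$ is invertible and the right side is positive. Then $a_1a_2$ and $e_1e_2$ are both positive, and (13) fails again.

Hence $a$ is symmetric. By density, $\beta$ is symmetric on $V$. Exchanging the roles of the two spaces gives symmetry on $V^\perp$. □

*Proof of Theorem 11.* By Lemma 14, $S$ is symmetric, and $\langle G^*y',SGy\rangle$ is a symmetric form on $V$. Equation (12) becomes

$$\langle u,D_\sigma y\rangle=\langle u,S(G+G^*)y\rangle.\tag{14}$$

Taking $u=Gy'$ and $u=G^*y'$ shows that $\langle Gy',D_\sigma y\rangle$ and $\langle G^*y',D_\sigma y\rangle$ are both symmetric on $V$.

We claim that, for any $\sigma\in\mathbb R^5$, symmetry of the first form forces $\sigma_3=\sigma_4=\sigma_5$. Let $3\le k<l\le5$. Take $y\in V$ supported in a cell on $\{1,2,k,l\}$, with entries

$$(0,\ z_k-z_l,\ z_l-z_2,\ z_2-z_k).$$

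If $u\in V^\perp$ and $u_1=0$, the conjugates of its entries in this cell are proportional to $z_i-z_1$. Consequently, for every $\omega\in\mathbb C$,

$$\langle u,D_\sigma\omega y\rangle=\langle u_2,\zeta\omega y_2\rangle,\qquad\zeta=\sigma_2-\sigma_l+(\sigma_k-\sigma_l)\frac{(z_k-z_1)(z_l-z_2)}{(z_2-z_1)(z_k-z_l)}.$$

By triangularity, $G(\omega y)\in V^\perp$ has first block zero and second block $M_2(\omega y_2)$. Let $\jmath=\sqrt{-1}$. Symmetry on the vectors $y$ and $\jmath y$ gives $\langle M_2(\jmath y_2),\zeta y_2\rangle=\langle M_2y_2,\zeta\jmath y_2\rangle$, that is,

$$(\operatorname{Im}\zeta)\big(\langle M_2(\jmath y_2),\jmath y_2\rangle+\langle M_2y_2,y_2\rangle\big)=0.$$

So $\zeta$ is real. The fraction in $\zeta$ is a cross-ratio up to sign, so it is nonreal. Hence $\sigma_k=\sigma_l$, proving the claim.

The same argument for $G^*$, with the order reversed, gives $\sigma_1=\sigma_2=\sigma_3$. The vector $\sigma$ of Lemma 14 is therefore zero, and (14) gives $G=-G^*$ on $V$.

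In particular, $(Gy')_5=-M_5y_5'$ for $y'\in V$. The form $\langle Gy',D_{(0,0,0,0,1)}y\rangle=-\langle M_5y_5',y_5\rangle$ is then symmetric, contradicting the claim. □

## 6. CONCLUSION

For Problem 1 and the methods of Definition 2, the least memory is determined by the constraint matrices and the permitted metrics. With all metrics permitted, one vector of $\mathcal H$ suffices exactly when the triple intersections in (1) vanish in some order. Linear one-pass methods are then optimal for up to three blocks, but not always for five. We have not settled the case of four blocks, nor whether nonlinearity alone or repeated calls alone can remove the five-block obstruction.
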